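# Near-Linear Scaling Algorithms for Bipartite Matching and Transportation in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give scaling algorithms for minimum cost bipartite matching, and more generally for the transportation problem, on $n$ points in the plane. Coordinates are integers of magnitude at most $N$, and masses are integers with total $U$. For squared Euclidean costs we find an optimum solution in expected time $n\log^{O(1)}(nNU)$. For Euclidean costs we find a solution within an additive $\epsilon$ of optimum in expected time $n\log^{O(1)}(nNU/\epsilon)$. Earlier bounds with this dependence on the precision are about $n^{3/2}$ for matching and $n^2$ for transportation. Both algorithms make logarithmically many calls to a near-linear minimum cost flow algorithm, on networks with $n\log^{O(1)}(nNU/\epsilon)$ arcs. The method gives subquadratic bounds in every fixed dimension, about $n^{4/3}$ in dimension three.

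## 1. Introduction.

Gabow and Tarjan [GT89a, GT89b] used scaling to make minimum cost matching nearly as fast as the cardinality matching algorithms of their day. They end [GT89b] with Vaidya's work on points in the plane [V], where the graph is complete but the input has size only $n$. The natural goal there is a running time nearly linear in the number of points and polylogarithmic in the precision. This paper reaches that goal for the bipartite problem. It does not improve the nonbipartite problem, where the best published bound is about $n^{3/2}$ [Va].

We are given a set $A$ of red points and a set $B$ of blue points, $n$ in all. Each point $p$ has a positive integer *mass* $\mu(p)$, and each color has total mass $U$. A *plan* is a nonnegative integer matrix $x$ on $A\times B$ with row and column sums $\mu$. The *transportation problem* asks for a plan that minimizes $\sum c(a,b)x(a,b)$. For unit masses this is minimum cost perfect matching. Coordinates are integers of magnitude at most $N$. For an error bound $0<\epsilon\le 1$ let $L=\log(2nNU/\epsilon)$, taking $\epsilon=1$ for exact algorithms. The notation $\tilde O$ hides a factor $L^{O(1)}$.

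For matching, Vaidya's bound of about $n^{5/2}$ was lowered to about $n^2$ by better nearest neighbor structures [AES, KMRSS]. Sharathkumar and Agarwal [SA12a] combined such structures with the scaling algorithm of [GT89a]; this gives time $\tilde O(n^{3/2})$ for both Euclidean and squared Euclidean costs. Sharathkumar [S] obtained the exact Euclidean optimum for integer points in nearly the same time. For arbitrary masses the bound is $\tilde O(n^2)$ [AFPVX]. The faster algorithms known to us take time polynomial in $1/\epsilon$ to achieve relative error $\epsilon$. They are nearly linear in $n$ for Euclidean costs [SA12b, KNP, FL]; see [LR] for squared costs.

We obtain the following bounds. All are expected times, and the output is always correct.

* For Euclidean costs in the plane, a plan within an additive $\epsilon$ of optimum is found in time $\tilde O(n)$ (Theorem 5.1).
* For squared Euclidean costs in the plane, an optimum plan and optimum duals are found in time $\tilde O(n)$ (Theorem 5.2).
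* In fixed dimension $d$, for any fixed $\delta>0$, these two problems are solved in time $\tilde O(n^{2-2/(\lfloor d/2\rfloor+2)+\delta})$ and $\tilde O(n^{2-2/(\lceil d/2\rceil+1)+\delta})$, respectively (Theorem 6.2). The second exponent is the one known for Euclidean minimum spanning trees [AESW].

The bounds use the near-linear minimum cost flow algorithm in a recent preprint of Wice [W]. With [CKLPPS, BNW] in its place they hold up to a factor $n^{o(1)}$, provided $N$, $U$ and $1/\epsilon$ are polynomial in $n$.

The algorithm maintains feasible dual variables. In each iteration it replaces the complete bipartite graph by a small network whose distances approximate the slacks to a constant factor. An optimum flow in this network closes a constant fraction of the duality gap. Improving approximate duals by iteration is a familiar idea (see [Z] for undirected transshipment). So is compressing a dense graph with auxiliary vertices before computing a flow [FM, CCCK].

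The difficulty is to approximate the slacks. A slack is a small difference of large numbers, so approximating the distances does not help. We show that *when all slacks are nonnegative* they have a constant factor approximation of nearly linear size. For Euclidean costs we attach points to segments along which slack is monotone, much as Thorup [Th] attaches vertices to shortest paths of a planar digraph. For squared costs we split each slack into nonnegative terms of lower dimension. Random sampling in the style of Clarkson and Shor [Cl, CS] keeps both constructions small.

The presentation is top-down. Section 1.1 reviews the tools. Section 2 gives the main routine, and Sections 3–4 give the subroutines that build its networks. Section 5 completes the analysis. Section 6 treats related problems and higher dimensions, and Section 7 lists open questions.

We close with some notation. The segment joining $p$ and $q$ is $pq$, and its length is $|pq|$. For a function $f$ on $A\times B$ and a plan $x$ we write $f(x)=\sum f(a,b)x(a,b)$. Logarithms have base two. For Euclidean costs we assume that points of the same color are distinct, since equal points can be merged.

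### 1.1. Duality, flows and samples.

*Duals* are a function $y:A\cup B\to\mathbf R$. Their *value* is $D(y)=\sum_p\mu(p)y(p)$. The *slack* of a pair is
$$s(a,b)=c(a,b)-y(a)-y(b),$$
and $y$ is *feasible* if all slacks are nonnegative. Every plan has $c(x)=D(y)+s(x)$. Thus for feasible $y$ the *gap*
$$\Gamma(y)=\min_x c(x)-D(y)=\min_x s(x)$$
is nonnegative.

We use the following result on flows.

**Fact 1.1** [W, Theorem 2.1]. Consider a feasible minimum cost flow problem on an acyclic network with $M$ vertices and arcs and no capacities. Suppose costs and supplies are integers, and they and $M$ have magnitude $2^{O(L)}$. In expected time $\tilde O(M)$ one can find an integral optimum flow and integral prices $\pi$ such that each arc $vw$ has $\pi(v)-\pi(w)\le \mathrm{cost}(vw)$, with equality if the arc carries flow.

(The cited theorem has capacities. Take them larger than the total supply. In an acyclic network no arc is then saturated.)

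A *gradation* of a set $P$ is obtained by ordering $P$ at random and letting $R_i$ be the first $\min\{2^i,|P|\}$ elements, for $i\ge0$. The next fact is standard [HW, CS].

**Fact 1.2.** Let $n\ge\max\{2,|P|\}$, and let $\mathcal F$ be a family of $n^{O(1)}$ subsets of $P$. With probability at least $3/4$, for all $i$, every $X\in\mathcal F$ disjoint from $R_i$ satisfies
$$|X|=O(n2^{-i}\log n)\quad\text{and}\quad |X\cap R_{i+1}|=O(\log n).$$

**Proof.** We can assume $R_i\ne P$. It misses a given $X$ with probability at most $e^{-|X|2^i/n}$. Given $R_{i+1}$, it misses $j$ given elements of $R_{i+1}$ with probability at most $2^{-j}$. Take a union bound over $X$ and $i$. ▮

We also use standard algorithms for lower envelopes, planar point location and nearest neighbors [E, ShA].

## 2. The transportation algorithm: the *scaling* routine.

This section allows arbitrary real costs in $[0,C]$, where $C\ge2$ is an integer.

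Fix feasible duals, a *threshold* $\sigma\ge1$ and a constant $K\ge1$, the *stretch*. A *gadget* is an acyclic digraph whose vertices are some of the given points together with auxiliary vertices. No arc may enter a red point or leave a blue point. The gadget *joins* the pair $(a,b)$ if it has a path from $a$ to $b$. We use three further terms.

* A gadget is *sound* if every pair that it joins has $s(a,b)\le K\sigma$.
* It *serves* $(a,b)$ if it joins this pair or $s(a,b)>\sigma$.
* A *connector* is a sound gadget that serves every pair.

In a union of gadgets the auxiliary vertices are kept distinct. Every path then lies within one gadget, so a union of sound gadgets is sound. Reversing all arcs interchanges the roles of the colors.

The *scaling routine* sets $y=0$ and $J=\lceil\log((2U+3)C)\rceil$. It then repeats three steps.

*Build Step.* For $j=0,\dots,J$ construct a connector $H_j$ for threshold $2^j$. Give cost $\lfloor 2^{j-1}\rfloor$ to the arcs of $H_j$ that leave red points, and cost zero to its other arcs. Let $H$ be the union of the $H_j$.

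*Flow Step.* Find a minimum cost flow in $H$ with supplies $\mu(a)$ and demands $\mu(b)$. Let $\Theta$ be its cost and $\pi$ its prices. If $\Theta\le U$, convert the flow to a plan $x$ and halt with $x$ and $y$.

*Dual Step.* Add $\pi(a)$ to each $y(a)$ and subtract $\pi(b)$ from each $y(b)$. Then subtract a constant from all red duals and add it to all blue duals, so that the largest red dual is zero. ▮

To convert the flow, process the vertices of $H$ in topological order. A red point $a$ starts with one record, giving the origin $a$ and the amount $\mu(a)$. Every other vertex concatenates the lists of records on its entering arcs. A vertex then cuts its list into sublists whose amounts are the flows on its leaving arcs. Each cut splits at most one record. With balanced trees this takes time $\tilde O(|H|)$. The records reaching the blue points form a plan, in which every unit travels along a path of the flow.

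**Lemma 2.1.**

(a) The duals are always integral and feasible, and $|y(p)|\le(U+1)C$.

(b) The routine halts after $O(K\log C)$ iterations, and then $c(x)\le D(y)+3KU$.

**Proof.** (a) We use induction, adding the claim $\Gamma(y)\le UC$. All claims hold for $y=0$.

The bound on $y$ makes every slack at most $2^J$. For a pair $(a,b)$ take the least $j\ge0$ with $s(a,b)\le2^j$. Then $H_j$ joins the pair at cost $\lfloor2^{j-1}\rfloor\le s(a,b)$. Hence the flow problem is feasible, and $\pi(a)-\pi(b)\le s(a,b)$. So the Dual Step preserves feasibility. Equality holds on arcs that carry flow, so the step increases $D(y)$ by exactly $\Theta\ge0$. The final shift changes neither slacks nor value.

After the shift the red duals are at most $0$. One of them equals $0$, so the blue duals are at most $C$. Every point belongs to a pair used by an optimum plan. Such a pair has slack at most $\Gamma(y)\le UC$, and hence $y(a)+y(b)\ge-UC$. Thus every dual is at least $-(U+1)C$.

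(b) A unit of flow passing through $H_j$ joins a pair with slack at most $K2^j\le2K\lfloor2^{j-1}\rfloor+K$. So in every iteration the plan $x$ corresponding to the flow satisfies
$$\Gamma(y)\le s(x)\le 2K\Theta+KU .$$
If $\Theta\le U$ this gives $s(x)\le3KU$, as required. Otherwise it gives $\Gamma(y)\le3K\Theta$, so the Dual Step multiplies the gap by at most $1-1/(3K)$. The gap starts at no more than $UC$. Before each Dual Step it is at least $\Theta>U$. This bounds the number of iterations. ▮

## 3. Connectors for Euclidean costs.

This section takes $c(a,b)=|ab|$ in the plane and $K=2$. Fix feasible integral duals and a threshold $\sigma$. Until Section 5 we count a geometric test on a constant number of objects as one operation.

For each given point $p$ define a function on the plane by
$$g_p(z)=|pz|-y(p).$$
It is 1-Lipschitz. The triangle inequality gives
$$g_a(z)+g_b(z)\ge s(a,b)\ge0,\qquad\text{with } g_a(z)+g_b(z)=s(a,b)\text{ for } z\in ab. \tag{1}$$
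For points $r,p$ of the same color, say $r$ *dominates* $p$ on a set $Z$ if $g_r\le g_p$ throughout $Z$.

The basic gadget is a single directed path.

**Lemma 3.1.** Let $\gamma$ be a segment with one end at a red point $r$. Let $A'\subseteq A$ and $B'\subseteq B$, and suppose $r$ dominates every point of $A'$ on $\gamma$. There is a sound gadget of size $O(|A'|+|B'|)$ that serves every pair $(a,b)\in A'\times B'$ whose segment meets $\gamma$. It can be built with one sort.

**Proof.** Parametrize $\gamma$ by the distance $t$ from $r$, and define
$$\alpha_a(t)=g_a(\gamma(t))-g_r(\gamma(t)),\qquad \beta_b(t)=g_r(\gamma(t))+g_b(\gamma(t)).$$
Both functions are nonnegative, the first by domination and the second by (1). Since $g_r(\gamma(t))=t-y(r)$, the function $\alpha_a$ is nonincreasing and $\beta_b$ is nondecreasing.

Let $t_a$ be the least $t$ with $\alpha_a(t)\le\sigma$. Let $t_b$ be the greatest $t$ with $\beta_b(t)\le\sigma$. Omit the points for which these do not exist. Form a directed path whose vertices are the distinct values $t_a,t_b$ in increasing order. Add arcs from each $a$ to $t_a$ and from each $t_b$ to $b$. This gadget joins $(a,b)$ exactly when $t_a\le t_b$.

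If $t_a\le t_b$ then $s(a,b)\le\alpha_a(t_a)+\beta_b(t_a)\le2\sigma$ by (1). So the gadget is sound. Suppose $s(a,b)\le\sigma$ and $\gamma(t)\in ab$. Then $\alpha_a(t)+\beta_b(t)=s(a,b)$, so each term is at most $\sigma$. Hence $t_a\le t\le t_b$. ▮

The next lemma serves the pairs that cross an interval of a separating line.

**Lemma 3.2.** Let a line $\ell$ strictly separate the red points $A'\cup\{r\}$ from the blue points $B'$. Let $I$ be a closed interval of $\ell$ with positive length, on which $r$ dominates every point of $A'$. Put $k=|A'|+|B'|$. In $\tilde O(k)$ operations we can build a sound gadget of size $O(k\log(k+1))$ that serves every pair of $A'\times B'$ whose segment meets $I$.

**Proof.** Let $T$ be the triangle with apex $r$ and base $I=uv$. Then $r$ dominates $A'$ on all of $T$. Indeed if $z$ lies on the segment from $r$ to $z'\in I$, then
$$g_a(z)\ge g_a(z')-|zz'|\ge g_r(z')-|zz'|=g_r(z).$$

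Apply Lemma 3.1 to the sides $ru$ and $rv$. This serves every required pair in which $a$ is not interior to $T$. To see this, let $ab$ meet $I$ at $z'$. If $z'$ is an end of $I$ it lies on one of the two sides. Otherwise the points of $az'$ just before $z'$ are interior to $T$. So $az'$ meets the boundary of $T$ at a point off $\ell$, which lies on one of the two sides.

Let $A''$ consist of the points of $A'$ interior to $T$. Then $r$ dominates $A''$ on the whole plane, since for $a\in A''$ and any $z$,
$$g_a(z)=g_a(a)+|az|\ge g_r(a)+|az|\ge g_r(z).$$
The points $A''\cup B'$ lie in an open halfplane bounded by the parallel to $\ell$ through $r$. Sort them by their direction from $r$. Take a segment from $r$ in the median direction, at least as long as the distance to the farthest point. Apply Lemma 3.1 to this segment and all the points. This serves every pair except those with both points strictly on one side of the segment's line. Recurse on the points strictly on each side. The recursion has depth $O(\log(k+1))$. ▮

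It remains to choose the intervals.

**Lemma 3.3.** Suppose a line $\ell$ strictly separates $A'\subseteq A$ from $B'\subseteq B$. Put $k=|A'|+|B'|$. A sound gadget of size $O(k\log^3k)$ serving $A'\times B'$ can be built in $\tilde O(k)$ expected operations.

**Proof.** Assume both sets are nonempty. Let $I^*$ be a closed interval of $\ell$, with positive length, that contains the crossing points of all the segments $ab$.

Two functions $g_p,g_q$ of the same color agree in at most two points of $\ell$. For the set where they agree in the plane is empty, a branch of a hyperbola, the bisector of $pq$, or a ray of the line through $p$ and $q$. Since $p$ and $q$ are strictly on one side of $\ell$, neither of these two lines is $\ell$. Consequently the lower envelope of $j$ such functions on $I^*$ has at most $2j-1$ pieces, and it can be computed in $O(j\log j)$ operations [ShA].

Take a gradation of $A'$ and one of $B'$. For $i=0,\dots,\lceil\log k\rceil$ compute the envelope of the $i$th red sample and the envelope of the $i$th blue sample. The *intervals of level $i$* are obtained by cutting $I^*$ at all breakpoints of the envelopes with index at most $i$. There are $O(2^i)$ of them. Each lies in one interval of level $i-1$, its *parent*. We regard $I^*$ as the only interval of level $-1$.

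An interval $I$ of level $i\ge0$ has a red *leader*, which dominates the $i$th red sample on $I$. It likewise has a blue leader. Define its *conflict list* $X(I)$ recursively. At level $-1$ the list is $A'\cup B'$. For $I$ with parent $I'$, the list $X(I)$ consists of the points of $X(I')$ that are not dominated on $I$ by the leader of their color. At the last level all lists are empty.

For each such $I$ and $I'$, apply Lemma 3.2 to $I$, the red leader, the red points of $X(I')-X(I)$ and the blue points of $X(I')$. Apply it again with the colors interchanged. Return the union of all these gadgets.

Consider a pair $(a,b)$. Choose a nested sequence of intervals, one per level, containing the point where $ab$ crosses $\ell$. Let $I$ be the first of them whose list omits $a$ or $b$. Both points are in the list of its parent. So one of the two gadgets built for $I$ serves the pair.

We now bound the size. Fix a color, a point $r$ of that color and an interval $I\subseteq\ell$, and consider the set of points of that color that $r$ does not dominate on $I$. This set depends only on $r$ and on the positions of the two ends of $I$ among the $O(k)$ zeros of the functions $g_p-g_r$. So there are $O(k^3)$ such sets. For a leader of an interval of level $i$, the set misses the $i$th sample. By Fact 1.2, with probability at least $1/2$ every list of level $i$ has size $O(k2^{-i}\log k)$. If some list is longer we start again.

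The gadgets of level $i$ therefore have total size
$$O(2^i\cdot k2^{-i}\log k\cdot\log k)=O(k\log^2k).$$
Each list is computed by scanning the list of the parent. Summing over the levels proves the lemma. ▮

**Lemma 3.4.** For Euclidean costs in the plane, a connector of stretch $2$ and size $O(n\log^4n)$ can be built in $\tilde O(n)$ expected operations.

**Proof.** If a red point and a blue point coincide, join them by an arc when their slack is at most $\sigma$. For the other pairs, let the coordinates have magnitude at most $N'$, and order the distinct locations $z=(z_1,z_2)$ by the key $z_1+(2N'+1)z_2$. The keys are distinct integers. So a line on which the key is a half-integer splits the locations evenly.

Apply Lemma 3.3 to the red points on each side of this line and the blue points on the other side. Then recurse on both sides. Every pair of distinct locations is separated at some stage, and the depth is $O(\log n)$. ▮

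## 4. Connectors for squared Euclidean costs.

Call a function on $A\times B$ *$d$-bilinear* if it is given in the form
$$u(a)\cdot v(b)+w(a)+w(b),$$
with $u(a),v(b)\in\mathbf Z^d$ and $w$ integral. Squared distance in $\mathbf R^d$ has this form. If the costs are $d$-bilinear and the duals are integral, the slacks are $d$-bilinear too.

This section constructs a connector of stretch $K=5$ for any nonnegative 2-bilinear function $s$ whose data have $O(L)$ bits. Identify $b$ with the point $v(b)=(b_1,b_2)$, and write
$$s(a,b)=h_a(b)+w(b),$$
where each $h_a$ is an affine function with integer coefficients. As before, we begin with the case in which one red point dominates the others.

**Lemma 4.1.** Let $r\in A$, $A'\subseteq A$ and $B'\subseteq B$, and suppose $h_r(b)\le h_a(b)$ for all $(a,b)\in A'\times B'$. A sound gadget serving $A'\times B'$ can be built in $\tilde O(|A'|+|B'|)$ operations.

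**Proof.** Put $f_a=h_a-h_r$. Then $s(a,b)=f_a(b)+s(r,b)$, and both terms are nonnegative. Discard each $b$ with $s(r,b)>\sigma$. It now suffices to join all pairs with $f_a(b)\le\sigma$ and no pair with $f_a(b)>4\sigma$.

We use a segment tree. Sort a set of blue points by first coordinate, and make them the leaves of a balanced binary tree with arcs directed toward the leaves. With $O(\log n)$ arcs, a red point can be joined to exactly the blue points whose first coordinate lies in a given interval.

Let $\kappa_a$ be the coefficient of the second coordinate in $f_a$. If $\kappa_a=0$, the condition $f_a(b)\le\sigma$ confines $b_1$ to an interval, so one tree handles all such $a$. Divide the other red points into $O(L)$ classes. In each class $\kappa_a$ has a fixed sign $\pm$, and $\kappa\le|\kappa_a|<2\kappa$ for a power of two $\kappa$.

Fix a class. Put $e_a(t)=f_a(t,0)/|\kappa_a|$, and let $e(t)$ be the minimum of $e_a(t)$ over the class. Then
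$$\frac{f_a(b)}{|\kappa_a|}=\big(e_a(b_1)-e(b_1)\big)+\big(e(b_1)\pm b_2\big). \tag{2}$$
The first term is nonnegative by the definition of $e$. The second is the minimum of $f_{a'}(b)/|\kappa_{a'}|$ over the class, so it too is nonnegative.

Build a segment tree on the blue points for which the second term is at most $\sigma/\kappa$. Join $a$ to those for which the first term is at most $\sigma/\kappa$. The function $e_a-e$ is convex, so this condition defines an interval. Once the envelope $e$ has been computed, the interval is found by binary search.

If $f_a(b)\le\sigma$ then both terms of (2) are at most $\sigma/\kappa$, and the pair is joined. Conversely a joined pair has $f_a(b)\le2\kappa\cdot2\sigma/\kappa=4\sigma$. ▮

**Lemma 4.2.** For a nonnegative 2-bilinear function $s$, a connector of stretch $5$ and size $\tilde O(n)$ can be built in $\tilde O(n)$ expected operations.

**Proof.** To remove ties, number the red points, and for the $j$th point $a$ put $\bar h_a=h_a+j/(n+1)$. At an integer point $b$ these functions take distinct values, and $\bar h_r(b)\le\bar h_a(b)$ implies $h_r(b)\le h_a(b)$.

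Let $\Omega$ be a triangle containing $B$. Take a gradation $R_0,R_1,\dots$ of $A$, ending when $R_i=A$. The lower envelope of the functions $\bar h_r$, $r\in R_i$, divides $\Omega$ into convex cells of total complexity $O(2^i)$. Triangulate each cell, obtaining a set $\mathcal T_i$ of $O(2^i)$ closed triangles. The *leader* of a triangle $\Delta$ is the point $r$ whose cell contains it. Its *conflict list* is
$$X(\Delta)=\{a\in A\mid \bar h_a(z)<\bar h_r(z)\text{ for some }z\in\Delta\}.$$
For each $b$, choose a triangle $\Delta_i(b)\in\mathcal T_i$ containing $b$. Its leader $r_i(b)$ is the unique point of $R_i$ that minimizes $\bar h_r(b)$.

The functions are affine, so in the definition of $X(\Delta)$ it suffices to test the three corners. Thus $X(\Delta)$ is a union of three sets of the form $\{a\mid\bar h_a(z)<t\}$, each disjoint from $R_i$. There are $O(n^3)$ sets of this form. By Fact 1.2 we can assume, starting again if necessary, that every $\Delta\in\mathcal T_i$ has
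$$|X(\Delta)|=O(n2^{-i}\log n),\qquad |X(\Delta)\cap R_{i+1}|=O(\log n). \tag{3}$$
The envelopes decrease with $i$. So the set belonging to a corner $z$ at level $i$ can be found by locating $z$ in $\mathcal T_{i-1}$ and scanning one list. All the lists are therefore computed in $\tilde O(n)$ operations.

Next we define a set $C_i(r)$ of *candidates* for each leader $r$ of level $i$. The only leader of level $0$ has $C_0(r)=A$. For $i\ge1$ let
$$C_i(r)=\bigcup\{X(\Delta_{i-1}(b))\mid b\in B,\ r_i(b)=r\}.$$
The point $r_i(b)$ either is the leader of $\Delta_{i-1}(b)$ or belongs to $X(\Delta_{i-1}(b))\cap R_i$. By (3), each triangle of level $i-1$ contributes its list to $O(\log n)$ candidate sets. Hence
$$\sum_r|C_i(r)|=O(n\log^2n), \tag{4}$$
and the candidate sets can be formed in $\tilde O(n)$ operations.

For each level $i$ and leader $r$, build a balanced binary tree whose leaves are the triangles led by $r$. For a candidate $a\in C_i(r)$, call a node *bad* if $a$ is in the conflict list of some leaf in its subtree. Assign $a$ to each node that is not bad but is the root or has a bad parent. If $a$ has $j$ bad leaves it is assigned to $O((j+1)\log n)$ nodes, which are found by walking up from those leaves.

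For a node $\nu$ let $A_\nu$ be the set of red points assigned to it. Let $B_\nu$ be the set of blue points $b$ for which $\Delta_i(b)$ is in its subtree. Since $\nu$ is not bad for any point of $A_\nu$, we have $h_r(b)\le h_a(b)$ on $A_\nu\times B_\nu$. Apply Lemma 4.1 to $r$, $A_\nu$ and $B_\nu$. Return the union of all these gadgets.

By (3) and (4), the sets $A_\nu$ of one level have total size $O(n\log^3n)$. The sets $B_\nu$ have total size $O(n\log n)$. This gives the bounds on size and time.

Finally consider a pair $(a,b)$. The lists of the last level are empty, so there is a least $i$ with $a\notin X(\Delta_i(b))$. By minimality $a$ is a candidate of $r_i(b)$. The leaf $\Delta_i(b)$ is not bad for $a$, so $a$ is assigned to some node $\nu$ on the path from that leaf to the root. Then $(a,b)\in A_\nu\times B_\nu$, and the pair is served. ▮

## 5. Completing the analysis: size of numbers.

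We run the *scaling routine* on costs multiplied by an integer $\Lambda=2^{O(L)}$. By Lemma 2.1(a) all duals, thresholds and arc costs are then integers of $O(L)$ bits. There are $O(L)$ iterations, and each builds $O(L)$ connectors.

Every geometric object in Sections 3–4 is defined by a constant number of these integers and of the coordinates. This holds for the breakpoints of envelopes, the parameters $t_a$ and $t_b$, and the corners of triangles. So every test is one of finitely many first-order formulas over the reals, evaluated at $O(1)$ integers. Eliminating quantifiers, once and for all, reduces it to finding the signs of fixed polynomials. Each test is therefore performed exactly in time $L^{O(1)}$.

**Theorem 5.1.** For integer points in the plane with integer masses and Euclidean costs, a plan $x$ and feasible duals $y$ with $c(x)\le D(y)+\epsilon$ can be found in expected time $n\log^{O(1)}(nNU/\epsilon)$.

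**Proof.** Multiply the coordinates by $\Lambda=\lceil6U/\epsilon\rceil$. Run the *scaling routine* with the connectors of Lemma 3.4, and divide the final duals by $\Lambda$. Since $K=2$, Lemma 2.1(b) bounds the error by $6U/\Lambda\le\epsilon$. Each network has $O(nL^5)$ arcs, so Fact 1.1 gives the time bound. ▮

A plan on integer points has cost zero or at least one. So for $\epsilon<1$ the plan of Theorem 5.1 is also within a factor $1+\epsilon$ of optimum.

**Theorem 5.2.** For integer points in the plane with integer masses and squared Euclidean costs, an optimum plan and optimum integral duals can be found in expected time $n\log^{O(1)}(nNU)$. The same holds for any 2-bilinear costs whose data have magnitude at most $N$.

**Proof.** Add a constant to the costs, if necessary, to make them nonnegative. Multiply them by $\Lambda=3KU+1$, and run the *scaling routine* with the connectors of Lemma 4.2. In terms of the costs before multiplication, it returns $x$ and $y$ with
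$$c(x)<D(y)/\Lambda+1 .$$
Every plan has an integral cost that is at least $D(y)/\Lambda$. So $x$ is optimum.

To obtain optimum duals, for $\theta=0,\dots,\Lambda-1$ define
$$y_\theta(a)=\lfloor(y(a)+\theta)/\Lambda\rfloor,\qquad y_\theta(b)=\lceil(y(b)-\theta)/\Lambda\rceil .$$
Since $(y(b)-\theta)/\Lambda\le c(a,b)-(y(a)+\theta)/\Lambda$ and $c$ is integral, each $y_\theta$ is feasible. The average of the $y_\theta$ is $y/\Lambda$. So the best of them has an integral value greater than $c(x)-1$, and is optimum. Each $y_\theta(p)$ changes at most once as $\theta$ increases. The best $\theta$ is found by sorting these changes. ▮

## 6. Other matching problems.

The *scaling routine* permits a constant number of extra red and blue vertices with arbitrary nonnegative costs of magnitude $2^{O(L)}$. They belong to only $O(n)$ pairs, which a connector can serve with single arcs.

This gives algorithms for two more problems. In *partial transportation* the masses are upper bounds, the two colors may have different totals, each at most $U$, and a given number $k$ of units must be shipped. In *many-to-many matching* we seek a cheapest set of red–blue pairs that covers every point. Park and Oh [PO] give an exact subquadratic algorithm for the latter on integer points.

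**Theorem 6.1.** For integer points in the plane, partial transportation and many-to-many matching can be solved in expected time $\tilde O(n)$. The solution is optimum for squared Euclidean costs, and within an additive $\epsilon$ of optimum for Euclidean costs.

**Proof.** For partial transportation, let $U_A$ and $U_B$ be the total masses. Add a red vertex of mass $U_B-k$ and a blue vertex of mass $U_A-k$, omitting a vertex of mass zero. Give all new pairs cost zero. Every shipment of $k$ units extends to a plan of the same cost. Every plan ships at least $k$ units between original points, and discarding the excess does not increase its cost.

For many-to-many matching, let $m(p)$ be the cost of a cheapest pair containing $p$. A minimal cover is a union of stars. So the optimum is the minimum, over all matchings, of the cost of the matching plus the sum of $m(p)$ over its free points. Give each point mass one, and add a red vertex of mass $|B|$ and a blue vertex of mass $|A|$. Let the pair formed by $p$ and a new vertex cost $m(p)$, and let the pair of new vertices cost zero. This transportation problem computes the required minimum. ▮

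We turn to higher dimensions. Here we accept a factor $n^\delta$, which allows a simpler recursion. It follows the pattern used for bichromatic closest pairs in [AESW].

**Lemma 6.1.** Fix $d\ge2$ and $\delta>0$, and let $k=\lceil d/2\rceil$. Let $s$ be a nonnegative $d$-bilinear function whose data have $O(L)$ bits. A connector of stretch $3$ for $s$ can be built in expected time, and with size, $\tilde O(n^{2k/(k+1)+\delta})$.

**Proof.** Write $s(a,b)=h_a(b)+w(b)$ as in Section 4. Let $q$ be a large constant, and sample $O(q\log q)$ red points. Over a simplex containing $B$, the lower envelope of their functions has a triangulation with $O((q\log q)^k)$ simplices. With probability at least $1/2$ every simplex has a conflict list of size at most $|A|/q$ [Cl, HW]. Repeat the sampling until this holds. Assign each blue point to a simplex containing it.

Consider a simplex with leader $r$ and corners $z_0,\dots,z_d$. Let $b$ be assigned to it, with barycentric coordinates $\lambda_j(b)$. If $a$ is not in the conflict list, then all terms in
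$$s(a,b)=s(r,b)+\sum_j\lambda_j(b)\,(h_a-h_r)(z_j)$$
are nonnegative.

Round each positive $\lambda_j(b)$ down to a power of two. These coordinates are rationals of $O(L)$ bits, so only $O(L^{d+1})$ rounded vectors $\hat\lambda$ occur. Create an auxiliary vertex for each. Give it an arc from every nonconflicting $a$ with $\sum_j\hat\lambda_j(h_a-h_r)(z_j)\le\sigma$. Give it an arc to every $b$ with rounded vector $\hat\lambda$ and $s(r,b)\le\sigma$. This gadget serves all pairs of a nonconflicting $a$ and an assigned $b$. Each pair that it joins has slack at most $3\sigma$.

To serve the other pairs, divide the blue points of each simplex into groups of at most $\lceil|B|/q^k\rceil$. Pair each group with the conflict list of its simplex. This gives $O((q\log q)^k)$ subproblems. In each of them repeat the step with the colors interchanged, which is possible since the bilinear form is symmetric in the colors.

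Suppose each color had at most $n$ points, where $n\ge q^{k+1}$. After the two steps there are $O((q\log q)^{2k})$ subproblems, with at most $2n/q^{k+1}$ points of each color. Recurse on them, using single arcs when $n<q^{k+1}$. The size and the expected time both satisfy
$$S(n)\le O((q\log q)^{2k})\,S(2n/q^{k+1})+\tilde O(n).$$
The constant in the first term does not depend on $q$. For large enough $q$ this gives the lemma. ▮

**Theorem 6.2.** Fix $d\ge3$ and $\delta>0$, and consider integer points in $\mathbf R^d$ with integer masses.

(a) For squared Euclidean costs, or any $d$-bilinear costs with data of magnitude at most $N$, an optimum plan can be found in expected time $\tilde O(n^{2-2/(\lceil d/2\rceil+1)+\delta})$.

(b) For Euclidean costs, a plan within an additive $\epsilon$ of optimum can be found in expected time $\tilde O(n^{2-2/(\lfloor d/2\rfloor+2)+\delta})$.

**Proof.** (a) Use Lemma 6.1 in the proof of Theorem 5.2.

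(b) We construct a connector of stretch $18$. The proof of Theorem 5.1 then applies with $\Lambda=\lceil54U/\epsilon\rceil$.

Lift each red point $a$ to $(a,y(a))\in\mathbf R^{d+1}$, and each blue point $b$ to $(b,-y(b))$. The difference of the last coordinates is $\tau=y(a)+y(b)$. The pairs that must be joined are those with $|ab|-\sigma\le\tau\le|ab|$.

First consider such pairs with $|ab|<4\sigma$. Their lifts are within distance $6\sigma$. Take a grid whose cells have side $\sigma/(d+1)$, and hence diameter at most $\sigma$. For each two nonempty cells within distance $6\sigma$, possibly equal, join all red points of the one to all blue points of the other through an auxiliary vertex. This takes $O(n)$ arcs. The lifts of a joined pair are within distance $8\sigma$, so its slack is at most $16\sigma$.

Next, for $\rho=4\sigma,8\sigma,\dots$ consider such pairs with $\rho\le|ab|<2\rho$. They have $3\rho/4\le\tau<2\rho$. Take a grid whose cells have side $\rho/(8d+8)$, and hence diameter at most $\rho/8$. Call an ordered pair of cells *steep* if every $(z,t)$ in the first and $(z',t')$ in the second satisfy
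$$|zz'|\le3\rho\quad\text{and}\quad\rho/2\le t-t'\le3\rho .$$
Every pair under consideration lies in a steep pair of cells. Each cell belongs to $O(1)$ steep pairs.

For red and blue points in a steep pair of cells, the function
$$Q(a,b)=|ab|^2-\tau^2=s(a,b)\,(|ab|+\tau)$$
is nonnegative and $(d+1)$-bilinear. Feasibility gives $\tau\le|ab|$, so $\rho\le|ab|+\tau\le6\rho$. Apply Lemma 6.1 to $Q$ with threshold $6\rho\sigma$. The resulting gadget joins every pair with $s(a,b)\le\sigma$. Every pair that it joins has $Q(a,b)\le18\rho\sigma$, and hence $s(a,b)\le18\sigma$.

There are $O(L)$ values of $\rho$. For each, the subproblems have $O(n)$ points in all. Since $\lceil(d+1)/2\rceil=\lfloor d/2\rfloor+1$, Lemma 6.1 gives the stated exponent. ▮

## 7. Concluding remarks.

Theorem 5.1 computes the Euclidean optimum to any desired number of bits. It does not decide between two plans whose costs, which are sums of square roots, differ by less than $\epsilon$. All our bounds also depend on $\log N$ and $\log U$. We do not know whether a nearly linear number of real arithmetic operations suffices for the exact optimum.

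The nonbipartite problem of [GT89b, V] also remains open. There the Flow Step would become a weighted matching problem on a sparse general graph, and no almost-linear algorithm for that problem is known to us.
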